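# Longest Chord Interior Point Methods: Near-Optimal Wide-Neighborhood Path Following with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a strictly feasible linear program, and let $T$ be the least number of line segments needed to traverse a given part of the wide neighborhood $\mathcal N^{-\infty}(\theta)$ of its central path. Dadush, Ma, Natura, and Végh gave an interior point method that takes $O(T)$ steps, but it needs a much larger neighborhood: $1-\theta$ is replaced by $((1-\theta)/n)^{O(1)}$. They asked whether the enlargement can be avoided.

Our first main result makes the enlargement arbitrarily small. From any starting point in $\mathcal N^{-\infty}(\theta)$ and for any $\varepsilon>0$, our method takes at most $2T+1$ steps and loses only a factor $1-\varepsilon$ in $1-\theta$. When $\varepsilon$, $\theta$ and $1-\theta$ are at least $1/\mathrm{poly}(n)$, a step takes expected $n^{\omega+o(1)}$ operations on real numbers. A deterministic version runs in the time of van den Brand's linear programming solver per step, removing the earlier $n^3$ term.

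Our second main result shows that some enlargement is necessary. For every rational $\theta\in(0,1)$, we construct rational programs with $T=1$ on which every narrower wide neighborhood requires $\Omega(n)$ segments. On these programs, any method that computes its iterates from rational data by arithmetic operations and square roots needs $\Omega(n)$ steps inside $\mathcal N^{-\infty}(\theta)$, whatever its running time.

## 1 Introduction

We study the primal-dual pair of linear programs

$$
\min\{\langle c,x\rangle : \mathbf Ax=b,\ x\ge \mathbf 0\},\qquad 
\max\{\langle b,y\rangle : \mathbf A^\top y+s=c,\ s\ge \mathbf 0\}, \tag{LP}
$$

where $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Let $\mathcal P$ and $\mathcal D$ be the sets of feasible vectors $x$ and $s$. We assume throughout that both contain a positive vector. The *gap* of $z=(x,s)$ is $\overline\mu(z):=\langle x,s\rangle/n$, and the *central path* consists of the feasible pairs with $xs=\mu\mathbf 1$, $\mu>0$. A path-following interior point method (IPM) reduces the gap along a polygonal curve near this path. We call each segment of the curve a *step*, even if it leaves the gap unchanged.

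Let $\omega$ and $\alpha_*$ be the matrix multiplication exponent and its dual exponent, and put $\tilde\omega:=\max\{\omega,\,2+1/6,\,2.5-\alpha_*/2\}$. Cohen, Lee, and Song [6] solved linear programs to inverse polynomial accuracy in time $n^{\tilde\omega+o(1)}$, and van den Brand [5] did so deterministically. Jiang, Kyng, and Zöcklein [13] recently obtained expected time $n^{\omega+o(1)}$. These bounds grow with the logarithm of the required gap reduction. Our concern is with bounds that depend on the shape of the central path instead.

**Central path neighborhoods.** For $\theta\in(0,1)$, the *wide neighborhood* is

$$
\mathcal N^{-\infty}(\theta):=\{z=(x,s)\in\mathcal P\times\mathcal D:\ xs\ge(1-\theta)\overline\mu(z)\mathbf 1\}.
$$

It includes the optimal pairs. It also contains the *$\ell_2$-neighborhood* $\mathcal N^2(\theta)$, defined by $\|xs-\overline\mu(z)\mathbf 1\|_2\le\theta\overline\mu(z)$.

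**Straight-line complexity bounds.** For $\mu_0>\mu_1\ge0$, the *straight line complexity* $\mathrm{SLC}(\mathcal N,\mu_1,\mu_0)$ is the least number of pieces of a continuous piecewise linear curve $\Gamma:[\mu_1,\mu_0]\to\mathcal N$ with $\overline\mu(\Gamma(\mu))=\mu$. This quantity originates in the lower bounds of Allamigeon, Benchimol, Gaubert, and Joswig [1].

Following [9], an IPM is *$\rho$-optimal in $\mathcal N'$ with respect to $\mathcal N$* if it gets from any point of $\mathcal N$ of gap at most $\mu_0$ to a point of $\mathcal N$ of gap at most $\mu_1$ in at most $\rho\cdot\mathrm{SLC}(\mathcal N,\mu_1,\mu_0)$ steps, all inside $\mathcal N'$. When $\mathcal N'=\mathcal N$, it is called *$\rho$-optimal in $\mathcal N$*.

For constant $\theta$, Allamigeon, Dadush, Loho, Natura, and Végh [2] came within a factor $O(n^{1.5}\log n)$ of the straight line complexity of $\mathcal N^{-\infty}(\theta)$. Dadush, Ma, Natura, and Végh [9] obtained a constant factor in small $\ell_2$-neighborhoods. For the wide neighborhood they proved the following.

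**Theorem 1.1** ([9, Theorem 1.3]). *For $\theta\in[1/8,1)$, there is an IPM that is $O(1)$-optimal in $\mathcal N^{-\infty}(\theta')$ with respect to $\mathcal N^{-\infty}(\theta)$, where $1-\theta'=((1-\theta)/n)^{O(1)}$. Per unit of straight line complexity, its randomized running time is $n^{\tilde\omega+o(1)}\log\frac1{1-\theta}$. Its deterministic running time is larger by an additive $O(n^3)$.*

Even for $\theta=1/2$, this guarantee allows a product $x_is_i$ to fall polynomially far below the average. Two questions are left open in [9, Sections 1.2 and 1.6]. Is there an $O(1)$-optimal IPM in the wide neighborhood itself? Is its straight line complexity stable under changes of $\theta$, as it is for $\ell_2$-neighborhoods?

### 1.1 Our contributions

Our algorithm, Chord-IPM, replaces the polynomial loss in Theorem 1.1 by a factor $1-\varepsilon$. For $\theta\in(0,1)$ and $0<\varepsilon\le\min\{\theta,1/2\}$, define

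$$
\theta':=\theta+\varepsilon(1-\theta),\qquad L:=\log\frac{n}{\varepsilon(1-\theta)},\qquad K:=\log\frac L\varepsilon. \tag{1}
$$

Running times count operations on real numbers; see Section 2.2.

**Theorem 1.2** (Path Following with Arbitrarily Small Slack). *Let $\mu_0>\mu_1\ge0$ and $T=\mathrm{SLC}(\mathcal N^{-\infty}(\theta),\mu_1,\mu_0)$. From any point of $\mathcal N^{-\infty}(\theta')$ of gap at most $\mu_0$, Chord-IPM reaches a point of $\mathcal N^{-\infty}(\theta)$ of gap at most $\mu_1$ in at most $2T+1$ steps, all contained in $\mathcal N^{-\infty}(\theta')$. It can be implemented in deterministic time $n^{\tilde\omega+o(1)}LK^4T$, or in expected time $n^{\omega+o(1)}LK^4T$.*

Thus the method is $3$-optimal in $\mathcal N^{-\infty}(\theta')$ with respect to $\mathcal N^{-\infty}(\theta)$. For constant $\theta$, we can take $\theta'\le\theta+n^{-100}$, and $LK^4$ is absorbed into $n^{o(1)}$. For constant $\varepsilon$ and $\theta\ge1/8$, our deterministic bound matches the randomized bound of Theorem 1.1 up to a factor $O((\log\log\frac{n}{1-\theta})^4)$. The passage from $\tilde\omega$ to $\omega$ in the randomized bound comes from using [13] as a black box.

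Our second result answers the stability question negatively, and shows that Theorem 1.2 has no analogue for $\varepsilon=0$. Call a real number *constructible* if it can be obtained from rationals by arithmetic operations and square roots.

**Theorem 1.3** (Slack Is Necessary). *For every rational $\theta\in(0,1)$ and integer $k\ge1$, there is a strictly feasible instance of (LP) with rational data and $n=2k+8$ such that:*

1. *$\mathrm{SLC}(\mathcal N^{-\infty}(\theta),0,1)=1$.*
2. *$\mathrm{SLC}(\mathcal N^{-\infty}(\tilde\theta),0,1)>k$ for every $\tilde\theta\in(0,\theta)$.*
3. *Every polygonal curve in $\mathcal N^{-\infty}(\theta)$ from gap $1$ to gap $0$ whose vertices have constructible coordinates has more than $k$ segments.*

*Consequently, no IPM that uses only rational constants, arithmetic operations, square roots, comparisons and random bits is $o(n)$-optimal in $\mathcal N^{-\infty}(\theta)$.*

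These instances are tailored to $\theta$. On any fixed instance, most values of $\theta$ need no slack.

**Corollary 1.4.** *Let $\xi\in(0,1/6]$. There is a deterministic IPM that, given $\theta\in[\xi,1-\xi]$ and a starting point in $\mathcal N^{-\infty}(\theta)$, stays in $\mathcal N^{-\infty}(\theta)$ and spends time $n^{\tilde\omega+o(1)}\log^5(1/\xi)$ per step. For each instance and each $\mu_0>\mu_1\ge0$, it gets from gap at most $\mu_0$ to gap at most $\mu_1$ in at most $4\,\mathrm{SLC}(\mathcal N^{-\infty}(\theta),\mu_1,\mu_0)$ steps, for all $\theta$ outside a set of measure at most $\xi$. The exceptional set depends on the instance and on $\mu_0,\mu_1$.*

### 1.2 From trust regions to longest chords

A trust region step [17, 9] starts at the current iterate, and keeps certain variables in prescribed ranges while minimizing the others. In the wide neighborhood, the ranges used in [9] describe a good step only up to polynomial factors.

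We optimize over both endpoints of the step, and fix only the gap of the first one. The points of a wide neighborhood with a given gap form a convex set, so one additional step takes us to the chosen first endpoint. Theorem 1.2 thereby reduces to the following subroutine.

**Theorem 1.5** (Longest Chords). *With the parameters in (1), there is an algorithm LongestChord that, given a point of $\mathcal N^{-\infty}(\theta')$ of gap $\mu>0$, returns a segment $[z^0,z^1]\subseteq\mathcal N^{-\infty}(\theta')$ with $\overline\mu(z^0)=\mu>\overline\mu(z^1)$. No segment in $\mathcal N^{-\infty}(\theta)$ joins gap $\mu$ to a gap below $\overline\mu(z^1)$. The algorithm takes deterministic time $n^{\tilde\omega+o(1)}LK^4$, or expected time $n^{\omega+o(1)}LK^4$.*

### 1.3 Our techniques

**Exact polarization.** It was shown in [2] that along a segment in the wide neighborhood, one of $x_i$ and $s_i$ is constant up to polynomial factors. We prove a lossless version: each coordinate of such a segment is the sum of a primal-polarized and a dual-polarized piece, and conversely. For fixed end gaps, containment of the whole segment then becomes a system of $6n$ inequalities of the form $pq\ge g^2$.

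**Searching for the end gap.** As in [9], we locate the end gap among the singular values of a lifting operator. We show that between these values, a segment can be extended arbitrarily far at almost no loss in centrality. This extension is needed only in the analysis, so the algorithm never computes singular vectors. The singular values are estimated deterministically from a characteristic polynomial.

**Rigidity.** For the lower bound, we place a line on the boundary of the neighborhood, with $n-1$ defining inequalities tight. We then choose $k$ widely separated singular values so that any segment passing across one of them must lie on that line.

### 1.4 Further related work

Long steps along straight parts of the central path go back to Vavasis and Ye [19], and trust region steps to Lan, Monteiro, and Tsuchiya [17]. The lower bounds of [1] were extended to all self-concordant barriers in [3]. Straight line complexity has also been applied to circuit diameters [7] and to strongly polynomial algorithms [8].

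Several ingredients have precedents elsewhere. Joining greedy segments inside convex sets at the cost of a factor two is familiar from minimum-link path problems [11]. Our polyhedral approximation of $pq\ge g^2$ is a hyperbolic variant of the construction of Ben-Tal and Nemirovski [4]; see also [14, 16]. The decomposition in Section 4 is in the spirit of conditional AM/GM certificates for signomials [18]. Estimating roots by ratios of coefficients is classical, and such ratios for characteristic polynomials appear in volume sampling [10].

### 1.5 Discussion and future directions

As in Theorem 1.1, a step is computed by solving auxiliary linear programs. Their cost is included in the running time, but their inner iterations are not steps of the trajectory. It would be useful to obtain the same guarantee from a few Newton systems per step. We also do not know whether the factor two can be reduced with the same slack and running time. Remark 3.3 reduces it to one if a further factor four is lost in $1-\theta$.

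### 1.6 Roadmap

Section 2 collects the tools. Section 3 presents Chord-IPM and derives Theorem 1.2 and Corollary 1.4 from Theorem 1.5. Sections 4 and 5 prove Theorem 1.5. Section 6 proves Theorem 1.3 and can be read independently of Sections 3–5. Appendix A contains the reduction to linear programming.

## 2 Preliminaries

### 2.1 Notation

Products, quotients and inequalities of vectors are taken coordinatewise. The vector $\mathbf 1_S$ is the indicator of $S$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Logarithms are to base two unless a base is shown. We abbreviate

$$
\mathcal W(\alpha):=\mathcal N^{-\infty}(1-\alpha),\qquad \gamma:=1-\theta,\qquad \gamma':=1-\theta'=(1-\varepsilon)\gamma,
$$

and put $\eta:=\varepsilon/12$ and $U:=4n/\gamma$.

### 2.2 Preliminaries on computation

We work in the real RAM model and make no claim about bit complexity. The solvers of [5, 13] are used as black boxes. Outside them, we use only $+,-,\times,/$ and comparisons.

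In dimension $d$, one can solve linear systems and compute bases of kernels and images, orthogonal projection matrices, and characteristic polynomials in deterministic time $d^{\omega+o(1)}$ [12, 15].

### 2.3 Preliminaries on interior point methods

Let $\mathcal A:=\{(x,s):\mathbf Ax=b,\ s\in c+\operatorname{Im}(\mathbf A^\top)\}$, whose nonnegative points are the feasible pairs. For $z,z'\in\mathcal A$, we have $\langle x-x',s-s'\rangle=0$. Hence

$$
\langle x,s'\rangle+\langle x',s\rangle=n\overline\mu(z)+n\overline\mu(z'). \tag{2}
$$

In particular, $\overline\mu$ is an affine function on $\mathcal A$.

**Proposition 2.1.** *For each $\mu\ge0$, the set $\{z\in\mathcal W(\alpha):\overline\mu(z)=\mu\}$ is convex.*

*Proof.* The gap is affine, and each $\sqrt{x_is_i}$ is concave on the nonnegative orthant. ∎

Given $(\hat x,\hat s)\in\mathcal W(\gamma')$ of gap $\hat\mu>0$, we *normalize at this point* by applying $(x,s)\mapsto(x/\hat x,\ s\hat x/\hat\mu)$. This gives another instance of (LP), preserves the neighborhoods, and divides all gaps by $\hat\mu$.

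**Proposition 2.2.** *After normalization, every feasible pair of gap at most $1$ lies in $[0,U]^{2n}$.*

*Proof.* The given point becomes $(\mathbf 1,s')$, with gap $1$ and $s'\ge(\gamma/2)\mathbf 1$. By (2), $\langle x,s'\rangle+\langle\mathbf 1,s\rangle\le2n$. ∎

### 2.4 Fast solvers for hyperbolic systems

**Definition 2.3.** A *hyperbolic system* consists of an affine subspace of $\mathbb R^{O(n)}$, given by $O(n)$ equations, and $O(n)$ triples $(p,q,g)$ of affine functions on it. A point of the subspace is

- an *$R$-solution* if every triple satisfies $p,q\in[1/R,R]$, $g\ge0$ and $pq\ge g^2$;
- an *approximate solution* if every triple satisfies $p,q>0$ and $pq\ge(1-\eta)\max\{g,0\}^2$.

**Lemma 2.4.** *Given a hyperbolic system and $2\le R\le2^{O(L)}$, there is an algorithm that either returns an approximate solution or fails. It does not fail if an $R$-solution exists. It takes deterministic time $(nK)^{\tilde\omega+o(1)}L$, or expected time $(nK)^{\omega+o(1)}L$.*

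The proof is in Appendix A.

## 3 The Longest Chord Interior Point Method

### 3.1 Description of the algorithm

> **Algorithm 1: Chord-IPM**
>
> **Input:** (LP), $\theta$, $\varepsilon$, $\mu_1\ge0$, and $z\in\mathcal W(\gamma')$.
>
> 1. While $\overline\mu(z)>\mu_1$:
>    - compute $[z^0,z^1]:=\text{LongestChord}(z)$;
>    - step from $z$ to $z^0$, then from $z^0$ to $z^1$, and set $z:=z^1$.
> 2. If $\overline\mu(z)>0$, step to a point of $\mathcal W(\gamma)$ with the same gap.

The last line is implemented as follows.

**Lemma 3.1.** *Given a point of $\mathcal W(\gamma')$ of positive gap, one application of Lemma 2.4 finds a point of $\mathcal W(\gamma)$ with the same gap.*

*Proof.* Normalize, and take the triples $(x_i,s_i,1)$ on $\{z\in\mathcal A:\overline\mu(z)=1\}$. The central path point is a $U$-solution by Proposition 2.2. An approximate solution is positive and has $x_is_i\ge1-\eta\ge\gamma$, since $\eta\le\theta$. ∎

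### 3.2 Analysis

**Lemma 3.2.** *If the starting gap is at most $\mu_0$, the loop runs at most $T=\mathrm{SLC}(\mathcal W(\gamma),\mu_1,\mu_0)$ times.*

*Proof.* Let $\Gamma$ attain $T$, with breakpoints $\mu_0=\nu_0>\dots>\nu_T=\mu_1$. We show by induction that the gap is at most $\nu_j$ after $j$ iterations.

Suppose that iteration $j+1$ starts at gap $\mu\le\nu_j$. If $\mu\le\nu_{j+1}$, there is nothing to prove. Otherwise, $[\Gamma(\mu),\Gamma(\nu_{j+1})]$ lies in $\mathcal W(\gamma)$, so Theorem 1.5 gives $\overline\mu(z^1)\le\nu_{j+1}$. ∎

*Proof of Theorem 1.2.* By Lemma 3.2, there are at most $2T+1$ steps. Those that change the gap lie in $\mathcal W(\gamma')$ by Theorem 1.5, and the others do so by Proposition 2.1. The final point is either optimal or supplied by Lemma 3.1, so it lies in $\mathcal W(\gamma)$. The running time follows from Theorem 1.5 and Lemma 2.4. ∎

*Proof of Corollary 1.4.* The function $T(\theta):=\mathrm{SLC}(\mathcal N^{-\infty}(\theta),\mu_1,\mu_0)$ is nonincreasing. By [2, Theorem 1.1], in the form recorded in [9, Section 1.6],

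$$
\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0)=O\!\left(\frac{n^{1.5}}\beta\log\frac n{\beta(1-\theta)}\right)T(\theta)\qquad(0<\beta\le1/6).
$$

Hence $T(\xi/2)\le Q\,T(1-\xi)$ for some $2\le Q\le(n/\xi)^{O(1)}$ depending only on $n$ and $\xi$.

Put $\varepsilon:=\xi/(2\lceil\log Q\rceil)$. Run the loop of Algorithm 1 with $(\theta-\varepsilon)/(1-\varepsilon)$ in place of $\theta$. This parameter is at least $\theta-\varepsilon\ge\varepsilon$, and its enlargement in (1) is exactly $\theta$. The method therefore stays in $\mathcal N^{-\infty}(\theta)$ and takes at most $2T(\theta-\varepsilon)$ steps. The time bound follows from $L,K=O(\log(n/\xi))$.

By telescoping,

$$
\int_\xi^{1-\xi}\log\frac{T(\theta-\varepsilon)}{T(\theta)}\,d\theta\le\varepsilon\log\frac{T(\xi/2)}{T(1-\xi)}\le\xi.
$$

The integrand is nonnegative, so $T(\theta-\varepsilon)>2T(\theta)$ holds on a set of measure at most $\xi$. ∎

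**Remark 3.3.** The same chords give a trajectory of at most $T+2$ steps in $\mathcal W(\gamma'/4)$. Replace the end of each chord and the start of the next by their midpoint. Every point of a modified chord has the same gap as the corresponding point of the original chord, and is at least half as large in every coordinate.

## 4 Exact polarization

Fix $t\in[0,1)$. In this section we consider triples $(x,s,g)$, where $x,s$ are nonnegative real affine functions on $[t,1]$ and $g\ge0$. Define

$$
\begin{aligned}
\mathcal C&:=\{(x,s,g): x(\mu)s(\mu)\ge g^2\mu\ \text{ for all }\mu\in[t,1]\},\\
\mathcal C^{\mathrm p}&:=\{(x,s,g): x(1)s(1)\ge g^2,\ \ x(t)s(1)\ge g^2,\ \ x(t)s(t)\ge tg^2\},\\
\mathcal C^{\mathrm d}&:=\{(x,s,g): (s,x,g)\in\mathcal C^{\mathrm p}\}.
\end{aligned}
$$

Each set is a cone. Each is preserved by increasing $x$ or $s$ on $[t,1]$, and by decreasing $g$.

**Theorem 4.1.** *$\mathcal C=\mathcal C^{\mathrm p}+\mathcal C^{\mathrm d}$.*

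*Proof.* Triples with $g=0$ belong to all three cones, so for a single triple we may assume $g=1$.

**The inclusion $\supseteq$.** Since $\sqrt{(x+x')(s+s')}\ge\sqrt{xs}+\sqrt{x's'}$, the cone $\mathcal C$ is closed under addition. By symmetry, it suffices to prove $\mathcal C^{\mathrm p}\subseteq\mathcal C$.

Let $(x,s,1)\in\mathcal C^{\mathrm p}$ and $P:=x(t)s(1)\ge1$. Multiplying the first and third inequalities gives $x(1)s(t)\ge t/P$. Also, $P+t/P-(1+t)=(P-1)(1-t/P)\ge0$. For $\mu=\lambda+(1-\lambda)t$ with $\lambda\in[0,1]$, we obtain

$$
x(\mu)s(\mu)\ge\lambda^2+\lambda(1-\lambda)(1+t)+(1-\lambda)^2t=\mu.
$$

**The inclusion $\subseteq$.** Let $(x,s,1)\in\mathcal C$, with $x(\mu)=a_0+a_1\mu$ and $s(\mu)=b_0+b_1\mu$. The first and third inequalities of $\mathcal C^{\mathrm p}$ hold automatically. The second holds in two cases:

- If $a_1\le0$, then $x(t)s(1)\ge x(1)s(1)\ge1$.
- If $b_0\le0$, then $s(1)\ge s(\mu)/\mu$ on $(t,1]$. Thus $x(\mu)s(1)\ge1$, and we let $\mu\downarrow t$.

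Symmetrically, the triple belongs to $\mathcal C^{\mathrm d}$ if $b_1\le0$ or $a_0\le0$.

Now assume that all four coefficients are positive. Over $\mu>0$, the function $x(\mu)s(\mu)/\mu$ is minimized at $\mu^*=\sqrt{a_0b_0/(a_1b_1)}$, with value $(\sqrt{a_0b_1}+\sqrt{a_1b_0})^2$. If $\mu^*\in[t,1]$, this value is at least $1$.

If $\mu^*>1$, replace $x(\mu)$ by $x(\mu)-\tau(1-\mu)$. As $\tau$ increases to $a_0$, the minimizer tends continuously to $0$; stop when it equals $1$. If $\mu^*<t$, use $x(\mu)-\tau(\mu-t)$ instead. As $\tau$ increases to $a_1$, the minimizer tends to infinity; stop when it equals $t$.

In both cases, the coefficients remain positive and $x$ is unchanged at the new minimizer, so the new minimum is at least $1$. Moreover, $x$ has only decreased on $[t,1]$, so it suffices to decompose the modified triple.

We may therefore assume $\sqrt{a_0b_1}+\sqrt{a_1b_0}\ge1$. We have

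$$
(a_0,\ b_1\mu,\ \sqrt{a_0b_1})\in\mathcal C^{\mathrm p},\qquad(a_1\mu,\ b_0,\ \sqrt{a_1b_0})\in\mathcal C^{\mathrm d}.
$$

Decreasing the last entries until they sum to $1$ gives the decomposition. ∎

## 5 Solving the Longest Chord Problem

We now prove Theorem 1.5. Normalize at the given point. For $t\in[0,1)$, an *$(\alpha,t)$-chord* is a pair $(z^0,z^1)$ of gaps $1$ and $t$ with $[z^0,z^1]\subseteq\mathcal W(\alpha)$. Truncating it gives an $(\alpha,t')$-chord for each $t'\in[t,1)$.

If a segment between feasible points of gaps $1$ and $t$ is parametrized by the gap, it is an $(\alpha,t)$-chord exactly when $(x_i,s_i,\sqrt\alpha)\in\mathcal C$ for every $i$.

We use the parameters

$$
\gamma_1:=(1-6\eta)\gamma,\qquad \gamma_2:=(1-\eta)^2\gamma_1,\qquad M:=U^5/\eta,\qquad\bar t:=M^{-2}.
$$

They satisfy $\log M=O(L)$ and

$$
\gamma\ge\gamma_1\ge\gamma_2\ge(1-\eta)\gamma_2\ge\gamma'\ge\gamma/2=2n/U. \tag{3}
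$$

### 5.1 Testing for a chord

A *test at $t$* is a procedure that returns a $(\gamma',t)$-chord or fails, and that does not fail if a $(\gamma_1,t)$-chord exists.

**Lemma 5.1** (ShortTest). *For $t\in[M^{-6},1)$, a test at $t$ can be performed by one application of Lemma 2.4.*

*Proof.* The unknowns are $z^0,z^1\in\mathcal A$ of gaps $1,t$, together with splittings $z^j=z^{j,\mathrm p}+z^{j,\mathrm d}$ in $\mathbb R^{2n}$ and $\mathbf 1=g^{\mathrm p}+g^{\mathrm d}$ in $\mathbb R^n$. For each coordinate, whose index we suppress, take the six triples

$$
\begin{aligned}
&(x^{0,\mathrm p},\,s^{0,\mathrm p}/\gamma_2,\,g^{\mathrm p}),&&(x^{1,\mathrm p},\,s^{0,\mathrm p}/\gamma_2,\,g^{\mathrm p}),&&(x^{1,\mathrm p},\,s^{1,\mathrm p}/(\gamma_2t),\,g^{\mathrm p}),\\
&(x^{0,\mathrm d},\,s^{0,\mathrm d}/\gamma_2,\,g^{\mathrm d}),&&(x^{0,\mathrm d},\,s^{1,\mathrm d}/\gamma_2,\,g^{\mathrm d}),&&(x^{1,\mathrm d},\,s^{1,\mathrm d}/(\gamma_2t),\,g^{\mathrm d}).
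\end{aligned}
$$

The positive parts of $g^{\mathrm p}$ and $g^{\mathrm d}$ sum to at least $1$. By Theorem 4.1, an approximate solution therefore gives a $((1-\eta)\gamma_2,t)$-chord, which suffices by (3).

Conversely, suppose that a $(\gamma_1,t)$-chord exists. By Proposition 2.2 and (3), its coordinates lie in $[t/U^2,U]$. Decompose each $(x_i,s_i,\sqrt{\gamma_1})$ by Theorem 4.1, and write the last entries of the summands as $\sqrt{\gamma_1}\,g_i^{\mathrm p}$ and $\sqrt{\gamma_1}\,g_i^{\mathrm d}$.

Replace the two parts $a,a'$ of each coordinate of $z^0,z^1$ by $(1-\eta)a+\eta a'$ and $\eta a+(1-\eta)a'$. Each part retains at least a $1-\eta$ fraction of its value, and now lies in $[\eta t/U^2,U]$. This gives an $R$-solution for $R=U^2/(\eta t)\le M^7$. ∎

For very small $t$, this value of $R$ is too large. In that range, however, one of the two summands in each coordinate is negligible.

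Suppose we know a point $z^*\in\mathcal W(\gamma')$ of gap $\bar t$. Define

$$
B:=\{i:x^*_i>s^*_i\},\qquad N:=[n]\setminus B. \tag{4}
$$

For $z=(x,s)$, write $u:=(x_B,s_N)$ and $v:=(s_B,x_N)$, so that $uv=xs$. A pair of feasible points of gaps $1,t$ is *$\alpha$-polarized* if

$$
u^0v^0\ge\alpha\mathbf 1,\qquad u^1v^0\ge\alpha\mathbf 1,\qquad u^1v^1\ge\alpha t\mathbf 1.
$$

By Theorem 4.1, such a pair is an $(\alpha,t)$-chord.

If $\alpha\ge\gamma_2$, Proposition 2.2 and (3) place the entries of $u^0,u^1,v^0$ in $[2n/U^2,U]$. Together with $\alpha t\le u_i^1v_i^1\le nt$, this gives

$$
u^0,\ u^1,\ v^0,\ v^1/t\in[U^{-2},U^2]^n, \tag{5}
$$

where the last vector is omitted when $t=0$.

**Lemma 5.2.** *If $\alpha\in[\gamma_1,\gamma]$ and $t\le\bar t$, then every $(\alpha,t)$-chord is $(1-\eta)^2\alpha$-polarized.*

*Proof.* Fix $i$. By Theorem 4.1 and monotonicity of the cones, $\sqrt\alpha=g_{\mathrm p}+g_{\mathrm d}$ with $(x_i,s_i,g_{\mathrm p})\in\mathcal C^{\mathrm p}$ and $(x_i,s_i,g_{\mathrm d})\in\mathcal C^{\mathrm d}$. Then

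$$
g_{\mathrm p}^2g_{\mathrm d}^2\le x_i^1s_i^0\cdot x_i^0s_i^1\le n^2t\le n^2/M^2.
$$

The larger of the two numbers is at least $\sqrt\alpha/2$. The smaller is therefore at most $2n/(M\sqrt\alpha)\le\sqrt\alpha\,U/M\le\eta\sqrt\alpha$. Hence the larger is at least $(1-\eta)\sqrt\alpha$.

Suppose the larger is $g_{\mathrm p}$. Then $x_i^1s_i^0\ge\gamma_2$, so $x_i^1\ge2n/U^2$. By (2), $x_i^1s_i^*\le2n\bar t$, which gives $s_i^*\le U^2\bar t$. Since $x_i^*s_i^*\ge\bar t/U$, we get

$$
x_i^*\ge U^{-3}>U^2\bar t\ge s_i^*.
$$

Thus $i\in B$, and the inequalities of $\mathcal C^{\mathrm p}$ are the required ones. If the larger number is $g_{\mathrm d}$, the symmetric argument gives $i\in N$. ∎

**Lemma 5.3** (LongTest). *Given the partition (4), a test at any $t\in[0,\bar t]$ can be performed by one application of Lemma 2.4.*

*Proof.* The unknowns are $z^0,z^1\in\mathcal A$ of gaps $1,t$, and a vector $\tilde v$ with $v^1=t\tilde v$. Take the triples

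$$
(u_i^0,\,v_i^0/\gamma_2,\,1),\qquad(u_i^1,\,v_i^0/\gamma_2,\,1),\qquad(u_i^1,\,\tilde v_i/\gamma_2,\,1).
$$

An approximate solution gives a $\gamma'$-polarized pair.

Conversely, a $(\gamma_1,t)$-chord is $\gamma_2$-polarized by Lemma 5.2. If $t>0$, set $\tilde v=v^1/t$. If $t=0$, then $u^1>\mathbf 0$ forces $v^1=\mathbf 0$, and we set $\tilde v=v^0$. By (5), this is a $U^3$-solution. ∎

### 5.2 The critical points

We continue to assume that the partition (4) is known. Let $d:=n+1$, and let $V\subseteq\mathbb R^d\times\mathbb R^d$ be the linear span of the affine space

$$
\{((u,1),\,(v,\overline\mu(z))):z\in\mathcal A\}. \tag{6}
$$

Put $V_1:=\{p:(p,\mathbf 0)\in V\}$ and $V_2:=\{q:(\mathbf 0,q)\in V\}$. The orthogonal complement of $V_1\times V_2$ in $V$ is the graph of an injective linear map. Its singular value decomposition gives

$$
V=(V_1\times V_2)\oplus\operatorname{span}\{(e_k,\sigma_kf_k):k\in[r]\},\qquad\sigma_1\ge\dots\ge\sigma_r>0, \tag{7}
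$$

with orthonormal $e_k\in V_1^\perp$ and orthonormal $f_k\in V_2^\perp$. We call the $\sigma_k$ the *critical points*.

**Lemma 5.4.** *In deterministic time $n^{\omega+o(1)}$, we can compute $r$ and, for any one given $k\in[r]$, a number $\hat\sigma_k\in[\sigma_k,M\sigma_k]$.*

*Proof.* Compute the orthogonal projection matrix $\Pi$ onto $V$. By (7), two of its blocks are

$$
\Pi_{12}=\sum_j\frac{\sigma_j}{1+\sigma_j^2}e_jf_j^\top,\qquad\Pi_{22}=\Pi_{V_2}+\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}f_jf_j^\top,
$$

where $\Pi_{V_2}$ projects onto $V_2$. Let $\mathbf C(\lambda):=\lambda\mathbf I+(1-\lambda)\Pi_{22}$. Up to a positive constant and a power of $\lambda$, its determinant is $\prod_j(\lambda+\sigma_j^2)$. We obtain this determinant from the characteristic polynomial of $\Pi_{22}$ in $O(d^2)$ further operations. This yields $r$ and the elementary symmetric polynomials $E_0,\dots,E_r$ of $\sigma_1^2,\dots,\sigma_r^2$.

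Every $k$-subset of $[r]$ contains an index at least $k$, so $E_k\le r\sigma_k^2E_{k-1}$. Every $(k-1)$-subset misses an index at most $k$, so $\sigma_k^2E_{k-1}\le kE_k$. Hence

$$
\lambda_k:=E_k/E_{k-1}\in[\sigma_k^2/d,\ d\sigma_k^2].
$$

To avoid a square root, compute

$$
\mathbf G:=\Pi_{12}\mathbf C(\lambda_k)^{-1}=\sum_j\frac{\sigma_j}{\lambda_k+\sigma_j^2}e_jf_j^\top.
$$

The term $j=k$ and the AM-GM inequality give

$$
\frac1{(d+1)\sigma_k}\le\|\mathbf G\|\le\frac1{2\sqrt{\lambda_k}}\le\frac{\sqrt d}{2\sigma_k}.
$$

The largest absolute entry of $\mathbf G$ lies in $[\|\mathbf G\|/d,\|\mathbf G\|]$. Thus $\hat\sigma_k:=d/\max_{i,j}|\mathbf G_{ij}|$ lies between $\sigma_k$ and $d^2(d+1)\sigma_k\le M\sigma_k$. ∎

### 5.3 Extending a chord

Any chord can be lengthened slightly. This does not require the partition.

**Lemma 5.5.** *If a $(\gamma,t)$-chord exists, then a $(\gamma_1,(1-\eta)t)$-chord exists.*

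*Proof.* Replace $z^1$ by $(1-\eta)z^1+\eta z^{\mathrm{opt}}$, where $z^{\mathrm{opt}}$ is an optimal pair. Each convex combination of the new endpoints is at least $1-\eta$ times the same combination of the old ones, and its gap is no larger. Finally, $(1-\eta)^2\gamma\ge\gamma_1$. ∎

Away from the critical points, there is no limit on the length of the extension.

**Lemma 5.6.** *Let $0\le t'<t\le\bar t$, and suppose that each $k$ satisfies $\sigma_k\ge Mt$ or $\sigma_k\le t'/M$. If a $(\gamma,t)$-chord exists, then a $(\gamma_1,t')$-chord exists.*

*Proof.* By Lemma 5.2, the given chord $(z^0,z^1)$ is $(1-\eta)^2\gamma$-polarized. Let $p:=(u^1,1)$ and $q:=(v^1/t,1)$. Their entries lie in $[U^{-2},U^2]$ by (5), and $(p,tq)\in V$. By (7), the coefficients $a_k:=\langle p,e_k\rangle$ and $b_k:=\langle q,f_k\rangle$ satisfy $tb_k=\sigma_ka_k$.

Put $h:=t'/2$, and obtain $p',q'$ by changing these coefficients as follows.

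- If $\sigma_k\ge Mt$, replace $a_k=tb_k/\sigma_k$ by $hb_k/\sigma_k$. The change is at most $|b_k|/M$.
- If $\sigma_k\le t'/M$, then $h>0$. Replace $b_k=\sigma_ka_k/t$ by $\sigma_ka_k/h$. The change is at most $2|a_k|/M$.

Then $(p',hq')\in V$, and

$$
\|p'-p\|,\ \|q'-q\|\le2\sqrt d\,U^2/M\le\eta U^{-2}.
$$

So every entry changes by a factor in $[1-\eta,1+\eta]$.

Write $p'=(u',\tau)$ and $q'=(v',\nu)$. Dividing $(p',hq')$ by $\tau$ gives a point of (6). It represents a feasible $z''$ with

$$
u''=u'/\tau,\qquad t'':=\overline\mu(z'')=h\nu/\tau\le t',\qquad v''=t''v'/\nu.
$$

Since $(1-\eta)/(1+\eta)\ge(1-\eta)^2$, we have $u''\ge(1-\eta)^2u^1$ and $v''\ge(1-\eta)^2t''v^1/t$. Therefore $(z^0,z'')$ is $(1-\eta)^6\gamma$-polarized, and hence is a $(\gamma_1,t'')$-chord. Truncate it at $t'$. ∎

### 5.4 The algorithm

We use bisection in the following form. Given a list whose first position is marked as a success and whose last is marked as a failure, it finds a success immediately followed by a failure, using logarithmically many tests. This requires no monotonicity of the list or of the outcomes.

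Let $J$ be the least power of two with $(1-\eta)^J\le M^{-3}$. Then $(1-\eta)^J\ge M^{-6}$ and $\log J=O(K)$.

The subroutine $\text{Refine}(\tau)$ considers $t_j:=(1-\eta)^j\tau$ for $0\le j\le J+1$, computing powers by repeated squaring. It marks position $0$ as a success and position $J+1$ as a failure without testing them. It then finds a success $j$ followed by a failure, and returns the chord for $t_j$.

> **Algorithm 2: LongestChord**
>
> 1. Normalize and run ShortTest at $\bar t$. If it fails, return $\text{Refine}(1)$, using ShortTest.
> 2. Let $z^*$ be the end of the chord found, and define $(B,N)$ by (4). If LongTest succeeds at $0$, return its chord.
> 3. Consider the list $\tau_0:=\bar t$, $\ \tau_k:=\min\{\bar t,M\hat\sigma_k\}$ for $k\in[r]$, and $\tau_{r+1}:=0$. By bisection with LongTest, find a success $\tau_k$ followed by a failure $\tau_{k+1}$. Compute $\hat\sigma_k$ only at the positions visited.
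> 4. Return $\text{Refine}(\tau_k)$, using LongTest.

The returned chord is mapped back to the original coordinates.

### 5.5 Analysis

*Proof of Theorem 1.5.* A chord returned in line 2 ends at gap $0$ and has the required properties. Otherwise, let $j$ be the position found by Refine. We claim that no $(\gamma,t)$-chord has $t<t_j$. Suppose that one does.

**Case $j<J$.** Lemma 5.5 and truncation give a $(\gamma_1,t_{j+1})$-chord. This contradicts the failure of the test at $t_{j+1}$.

**Case $j=J$ in line 1.** Here $t<t_J\le M^{-3}<\bar t$. Truncation gives a $(\gamma,\bar t)$-chord, contradicting the failure at $\bar t$.

**Case $j=J$ in line 4.** Truncation gives a $(\gamma,t_J)$-chord. No $(\gamma_1,\tau_{k+1})$-chord exists, so $\tau_{k+1}<t_J<\bar t$. If $k<r$, it follows that

$$
\tau_{k+1}=M\hat\sigma_{k+1}\ge M\sigma_{k+1}.
$$

If $k\ge1$, then

$$
Mt_J\le M^{-2}\tau_k\le\hat\sigma_k/M\le\sigma_k.
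$$

The critical points are ordered, so Lemma 5.6 applies with $t_J$ and $\tau_{k+1}$ in place of $t$ and $t'$. It gives a $(\gamma_1,\tau_{k+1})$-chord, a contradiction. This proves the claim.

Next we check that Refine holds a chord for $t_j$. The only success without one is $t_0=1$ in line 1. But a $(\gamma,\gamma)$-chord always exists. Indeed, on the segment from the central path point of gap $1$ to an optimal pair, the point of gap $\mu$ has $xs\ge\mu^2\mathbf 1$. The claim thus gives $t_j\le\gamma<1$.

The algorithm performs $O(\log n+K)$ tests and applies Lemma 5.4 $O(\log n)$ times. As $\omega\le\tilde\omega<3$, Lemma 2.4 gives the stated running times. ∎

## 6 Instability of the wide neighborhood

We prove Theorem 1.3. We keep $\gamma=1-\theta$; all other notation introduced below is local to this section.

### 6.1 The construction

Partition the $n=2k+8$ coordinates into $S=\{0,1,\dots,k+2\}$, a set $Y$ of size $4$, and a set $N$ of size $k+1$. Define

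$$
w_0:=n-(n-1)\gamma,\qquad w_i:=\gamma\quad(i\ne0).
$$

These weights are positive and sum to $n$. Write $\langle p,q\rangle_w:=\sum_iw_ip_iq_i$, with norm $\|\cdot\|_w$.

**Lemma 6.1.** *There are rational vectors $e_1,\dots,e_{k+2}$ supported on $S$ that are $w$-orthogonal to each other and to $\mathbf 1$, and satisfy $(e_j)_i>(e_j)_0$ for all $j$ and all $i\ne0$.*

*Proof.* Let $\ell:=k+2$ and $w(S):=w_0+\ell\gamma$. For $a\ge0$, set

$$
e_j:=\mathbf 1_{\{j\}}+a\mathbf 1_{S\setminus\{0\}}-\frac{\gamma(1+a\ell)}{w(S)}\mathbf 1_S.
$$

Then $\langle e_j,\mathbf 1\rangle_w=0$. For $j\ne j'$,

$$
\langle e_j,e_{j'}\rangle_w=\gamma(2a+a^2\ell)-\frac{\gamma^2(1+a\ell)^2}{w(S)}.
$$

This is negative at $a=0$ and positive for large $a$, because $w(S)>\ell\gamma$. At a positive root, the vectors have all the required properties except possibly rationality.

Approximate them by rational vectors supported on $S$. Apply Gram–Schmidt orthogonalization for $\langle\cdot,\cdot\rangle_w$, without normalization and starting with $\mathbf 1_S$. This operation is rational and continuous, so the strict inequalities persist for close enough approximations. ∎

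Choose nonzero rational vectors $f_1,\dots,f_k$ supported on $N$ that are orthogonal to each other and to $\mathbf 1_N$. The weights are constant on $N$, so these vectors are also $w$-orthogonal.

Consider the closed cone

$$
\mathcal H:=\{h:\langle\mathbf 1,h\rangle_w=0,\ \ h_i\ge0\text{ for }i\ne0\}.
$$

Every nonzero $h\in\mathcal H$ satisfies $\langle e_j,h\rangle_w=\sum_{i\ne0}w_i((e_j)_i-(e_j)_0)h_i>0$. By compactness, there is an integer $\Lambda\ge1$ such that

$$
\langle e_j,h\rangle_w\ge\|h\|_w/\Lambda\qquad(h\in\mathcal H,\ j\in[k+2]). \tag{8}
$$

Enlarge $\Lambda$ so that it bounds all $\|e_j\|_w$, and also $\|f_j\|_w$ and $\|e_j\|_w^2/\|f_j\|_w$ for $j\in[k]$. Put $D:=8\Lambda^4$ and $\sigma_j:=D^{-3j}$. The intervals

$$
I_j:=[\sigma_j/D,\ D\sigma_j],\qquad j\in[k],
$$

are disjoint subsets of $(0,1)$.

The block $Y$ supplies a number that is not constructible. Let $\zeta(y):=(y,1-y,2-y,4-y)$, and let $y^*$ maximize $\prod_i\zeta_i(y)$ on $(0,1)$. Then $y^*$ is a root of

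$$
4y^3-21y^2+28y-8.
$$

By sign changes, the three roots lie in $(1/4,1/2)$, $(1,2)$ and $(2,4)$. A positive rational root would be a power of two, so the cubic is irreducible over $\mathbb Q$. Hence $y^*$ has degree three and is not constructible.

Let $g$ equal $(1,-1,-1,-1)$ on $Y$ and zero elsewhere. Optimality of $y^*$ gives $\langle g_Y,1/\zeta(y^*)\rangle=0$. Define the rational subspace

$$
W:=\operatorname{span}\{\mathbf 1_N,\ g,\ e_{k+1},\ e_1+\sigma_1f_1,\ \dots,\ e_k+\sigma_kf_k\}.
$$

Choose a rational matrix $\mathbf A$ of full row rank with kernel $W$. Listing coordinates in the order $S,Y,N$, put

$$
b:=\mathbf A(\mathbf 1,\ \zeta(0),\ \mathbf 0),\qquad c:=(\mathbf 0,\ \mathbf 0,\ w_N).
$$

Consider the line $\bar z(\mu)=(\bar x(\mu),\bar s(\mu))$ given by

$$
\bar x(\mu):=(\mathbf 1,\ \zeta(y^*),\ \mu\mathbf 1),\qquad\bar s(\mu):=(\mu w_S,\ \mu\gamma/\zeta(y^*),\ w_N).
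$$

We have $\mathbf A\bar x(\mu)=b$ because $g,\mathbf 1_N\in W$. Also, $\bar s(\mu)-c$ is orthogonal to every generator of $W$. Thus $\bar z(\mu)$ is feasible for $\mu\ge0$, and strictly feasible for $\mu>0$.

Since $\bar x(\mu)\bar s(\mu)=\mu w$, the point $\bar z(\mu)$ has gap $\mu$ and lies in $\mathcal N^{-\infty}(\theta)$. For $\mu>0$, it lies in no $\mathcal N^{-\infty}(\tilde\theta)$ with $\tilde\theta<\theta$.

### 6.2 Analysis

**Lemma 6.2** (Rigidity). *If the gaps along a segment in $\mathcal N^{-\infty}(\theta)$ cover some $I_j$, then the segment lies on the line $\bar z$.*

*Proof.* Parametrize the segment by the gap, and write $\sigma:=\sigma_j$. The differences $\Delta x:=x-\bar x\in W$ and $\Delta s:=s-\bar s\in W^\perp$ are affine in $\mu$. For $\mu\in I_j$, let

$$
p:=\Delta x/\bar x,\qquad q:=\Delta s/\bar s,\qquad h:=p+q,\qquad H(\mu):=\|h(\mu)\|_w.
$$

We have $\langle p,q\rangle_w=\langle\Delta x,\Delta s\rangle/\mu=0$, so $\|p\|_w,\|q\|_w\le H$.

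Moreover, $xs=\mu w(\mathbf 1+p)(\mathbf 1+q)$. Summing the coordinates gives $\langle\mathbf 1,h\rangle_w=0$. For $i\ne0$, the neighborhood constraint reads $(1+p_i)(1+q_i)\ge1$. Both factors are nonnegative, so $h_i\ge0$ by AM-GM. Therefore $h(\mu)\in\mathcal H$.

For $e$ supported on $S$ and $f$ supported on $N$, the definitions give

$$
\begin{aligned}
\langle e,p\rangle_w&=\langle e,\Delta x\rangle_w,&\langle e,q\rangle_w&=\langle e,\Delta s\rangle/\mu,\\
\langle f,p\rangle_w&=\langle f,\Delta x\rangle_w/\mu,\qquad&\langle f,q\rangle_w&=\langle f,\Delta s\rangle.
\end{aligned} \tag{9}
$$

**Bounding $H$ at the ends of $I_j$.** A nonnegative affine function $\varphi$ on $[a/D,Da]$, $a>0$, satisfies $\varphi(a/D)\le2\varphi(a)$. This is because $a$ is a convex combination of $a/D$ and $2a$ with weight at least $1/2$ on $a/D$.

Since $e_{k+1}\in W$, (9) shows that $\langle e_{k+1},h\rangle_w=\langle e_{k+1},\Delta x\rangle_w$ is affine in $\mu$. Since $e_{k+2}$ is $w$-orthogonal to $W$, the function $\langle e_{k+2},h\rangle_w=\langle e_{k+2},\Delta s\rangle/\mu$ is affine in $1/\mu$. By (8) and Cauchy–Schwarz, both lie between $H/\Lambda$ and $\Lambda H$. Applying the preceding observation to each gives

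$$
H(\sigma/D)\le2\Lambda^2H(\sigma),\qquad H(D\sigma)\le2\Lambda^2H(\sigma). \tag{10}
$$

**Bounding $H$ at $\sigma$.** Consider the affine functions $X(\mu):=\langle e_j,\Delta x\rangle_w$ and $Z(\mu):=\langle e_j,\Delta s\rangle$. By (9), $|X|\le\Lambda H$ and $|Z|\le\Lambda H\mu$.

Expanding $\Delta x$ in the generators of $W$, and using $\langle e_j+\sigma f_j,\Delta s\rangle=0$, we also get

$$
X=\frac{\|e_j\|_w^2}{\sigma\|f_j\|_w^2}\langle f_j,\Delta x\rangle_w,\qquad Z=-\sigma\langle f_j,\Delta s\rangle.
$$

By (9), these give $|X|\le\Lambda H\mu/\sigma$ and $|Z|\le\Lambda H\sigma$. Thus the affine function $\psi:=X+Z/\sigma$ satisfies

$$
|\psi(\mu)|\le2\Lambda H(\mu)\min\{1,\mu/\sigma\}.
$$

Finally, $\psi(\sigma)=\langle e_j,h(\sigma)\rangle_w$. Using (8) and (10),

$$
\frac{H(\sigma)}\Lambda\le\psi(\sigma)=\frac{D\,\psi(\sigma/D)+\psi(D\sigma)}{D+1}\le\frac{8\Lambda^3}{D+1}H(\sigma).
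$$

As $D=8\Lambda^4$, this forces $H(\sigma)=0$, and then $H(\sigma/D)=0$ by (10). The affine functions $\Delta x$ and $\Delta s$ vanish at two points, so they vanish identically. ∎

*Proof of Theorem 1.3.* The segment $[\bar z(1),\bar z(0)]$ proves part 1.

Consider a polygonal curve in $\mathcal N^{-\infty}(\theta)$ from gap $1$ to gap $0$ with at most $k$ segments. It has at most $k-1$ interior vertices, so some $I_j$ contains the gap of no vertex. The gaps along one segment then cover $I_j$. By Lemma 6.2, that segment lies on $\bar z$. It is not contained in any narrower wide neighborhood, which proves part 2. Its endpoints have $y^*$ as a coordinate, which proves part 3.

The points of $\mathcal A$ of gap $1$ form a rational affine space. A rational point of this space close enough to the central path lies in $\mathcal N^{-\infty}(\theta)$. Started there, an IPM of the stated kind produces only constructible iterates. It therefore needs more than $k=n/2-4$ steps to reach gap $0$, while the straight line complexity is $1$. ∎

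## A Solving hyperbolic systems

We use the following consequence of [5, Theorem 1.1 and Remark 1.2] and [13, Theorem 1.1].

**Theorem A.1.** *Consider a feasible linear program in standard form with $O(d)$ variables and linearly independent equations. Suppose that all data and all coordinates of feasible points are bounded in absolute value by $d^{O(1)}$. For $\delta\in(0,1/2]$, one can find a nonnegative vector whose equation residual has $\ell_1$-norm at most $\delta$, and whose cost exceeds the optimum by at most $\delta$. This takes deterministic time $d^{\tilde\omega+o(1)}\log(d/\delta)$, or expected time $d^{\omega+o(1)}\log(d/\delta)$.*

Our iterates must satisfy their equations exactly, so we first move the error into the inequalities.

**Lemma A.2.** *Given a nonempty affine subspace $F\subseteq\mathbb R^d$, one can compute a point of $F$ within the time bounds of Theorem A.1, such that the point lies in $[-\delta,1+\delta]^d$ whenever $F$ meets $[0,1]^d$.*

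*Proof.* Write $F=\{v:\mathbf Pv=a\}$, where $\mathbf P$ is an orthogonal projection matrix and $a$ is the minimum-norm point of $F$. If $\|a\|^2>d$, then $F$ misses the cube, and we return $a$.

Otherwise, minimize $\langle\mathbf 1,r^++r^-\rangle$ over nonnegative variables subject to

$$
\mathbf Pv+r^+-r^-=a,\qquad v+v'=\mathbf 1,\qquad\langle\mathbf 1,r^++r^-\rangle+r_0=d.
$$

This program is feasible because $\|a\|_1\le d$, and it meets the other assumptions of Theorem A.1. Solve it with accuracy $\delta/2$, and return $v-(\mathbf Pv-a)\in F$.

If $F$ meets the cube, the optimum is zero. Let $\rho_1,\rho_2$ be the $\ell_1$-residuals of the first two blocks of equations, so $\rho_1+\rho_2\le\delta/2$. Then $\|\mathbf Pv-a\|_1\le\delta/2+\rho_1$ and $\mathbf 0\le v\le(1+\rho_2)\mathbf 1$, which gives the claim. ∎

*Proof of Lemma 2.4.* If the affine subspace is empty, we fail. Otherwise, let $\kappa:=1+\eta/4$, and let $h$ be the least integer with $\kappa^{2^h}\ge R$. Then $1\le h=O(K)$ and $\kappa^{2^h}\le R^2$. Put $\kappa_l:=\kappa^{2^{l-1}}$ for $l\in[h]$.

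For each triple $(p,q,g)$, introduce variables $p_l,q_l$ for $0\le l\le h$, and abbreviate $a_l:=q_{l-1}/\kappa_l$. Impose the equations

$$
(p_h,q_h)=(p,q),\qquad\kappa_lp_{l-1}+a_l=p_l+q_l\quad(l\in[h]),
$$

and the inequalities

$$
p_l,q_l\ge a_l\quad(l\in[h]),\qquad p,\ q,\ \kappa p_0,\ \kappa q_0\ge1/R,\qquad\kappa p_0,\ \kappa q_0\ge g. \tag{11}
$$

**An $R$-solution extends to this system.** For $l=h,\dots,1$, set

$$
p_{l-1}:=\max\{p_l,q_l\}/\kappa_l,\qquad q_{l-1}:=\kappa_l\min\{p_l,q_l\}.
$$

This satisfies the equations and preserves the product $p_lq_l=pq$. Also,

$$
\log_\kappa(p_{l-1}/q_{l-1})=|\log_\kappa(p_l/q_l)|-2^l.
$$

Starting from $p/q\in[R^{-2},R^2]$, induction gives $|\log_\kappa(p_l/q_l)|\le2^{l+1}$. Hence $p_l,q_l\le\sqrt{pq}\,\kappa^{2^l}\le R^3$. Likewise,

$$
\max\{g,1/R\}\le\sqrt{pq}\le\kappa p_0,\ \kappa q_0\le\kappa^2R\le R^3.
$$

Thus (11) holds, with all slacks in $[0,R^3]$.

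**The algorithm.** Put $\delta:=\eta/(8hR^5)$. Over the solutions of all the equations, the slack vectors of (11) form an affine subspace of $\mathbb R^{O(nK)}$. Scale it by $R^{-3}$, and apply Lemma A.2 with accuracy $\delta R^{-3}$. If the resulting unscaled slacks lie in $[-\delta,2R^3]$, recover a preimage by solving a linear system and return it. Otherwise, fail.

By the preceding paragraph, we do not fail when an $R$-solution exists. Since $\log(R^3/\delta)=O(L)$, the running time is as claimed.

**The output is an approximate solution.** First, $p,q\ge1/R-\delta>0$. The equations imply

$$
p_lq_l-p_{l-1}q_{l-1}=(p_l-a_l)(q_l-a_l)\ge-2\delta R^3.
$$

With $\bar g:=\max\{g,1/R\}$, we also have $\kappa p_0,\kappa q_0\ge\bar g-\delta\ge(1-\delta R)\bar g$. Summing over $l$ gives

$$
pq\ge\frac{(1-\delta R)^2}{\kappa^2}\bar g^2-2h\delta R^3\ge\left(1-\frac\eta2-2\delta R-2h\delta R^5\right)\bar g^2\ge(1-\eta)\bar g^2.
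$$

As $\bar g\ge\max\{g,0\}$, this completes the proof. ∎
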